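\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Weight-Tied Riemannian Concave Potential Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A flow made of implicit Riemannian concave potential maps can be deepened without new parameters by applying the same layer several times. We ask which densities such a weight-tied stack can represent. This amounts to asking whether the Brenier--McCann theorem holds for the iterates of a single optimal transport map. The answer depends on a greatest common divisor. If the depth is random and its possible values have no common factor, then every density bounded above and below on a compact manifold is represented exactly. If they have a common factor, as for any fixed depth $k\ge2$, then some smooth positive density is not represented by any diffeomorphic layer. Every fixed depth nevertheless approximates every continuous log-density uniformly. On tori and spheres a softplus network suffices for this, and on the circle the approximation cannot be extended to the score.
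\end{abstract}

\section{Introduction}

We consider generative models for a target density $p\propto e^{-u}$ on a compact connected Riemannian manifold $\M$ without boundary. The target may be invariant under a group $G$ of isometries. We write $n\ge1$ for the dimension, $d$ for the distance, $D$ for the diameter and $\pi$ for the normalised volume. All densities are taken with respect to $\pi$.

An {\it implicit Riemannian concave potential map}, IRCPM \cite{RR21}, is defined from a continuous potential $\psi:\M\to\R$ by
\begin{align}
\psi^c(x)=\min_y\ \half d(x,y)^2+\psi(y),\qquad f(x)=\exp_x(-\nabla\psi^c(x)). \label{eq.layer}
\end{align}
The case for this model rests on McCann's theorem \cite{McC01}: every target is $f_\#\pi$ for some $\psi$.

The model that Rezende and Racani\`ere train on the sphere, however, is $f\circ f\circ f$ with one shared potential \cite[Section 5.2]{RR21}. They report that a single layer is unstable and that repeating the same layer stabilises training. McCann's theorem says nothing about this model. A stack of independent layers is universal because all layers but one can be the identity, and tying the weights removes that option. For a tied stack we must solve
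\begin{align}
f^k_\#\pi=p\,\pi,\qquad f^k=f\circ\dots\circ f. \label{eq.fixed}
\end{align}
This equation couples the Hessians of $\psi$ at $k$ points whose positions depend on $\psi$.

It is useful to let the depth be random. A {\it depth law} is a probability vector $a=(a_1,\dots,a_K)$ with $a_K>0$. To sample from the model we draw $x\sim\pi$ and $k\sim a$ independently and return $f^k(x)$. The equation becomes
\begin{align}
\sum_{k=1}^K a_k\,f^k_\#\pi=p\,\pi. \label{eq.mixed}
\end{align}
The {\it period} of $a$ is $\tau=\gcd\{k:a_k>0\}$, and $a$ is {\it aperiodic} if $\tau=1$. A fixed depth $k$ has period $k$. We prove the following.
\begin{enumerate}
\item If $\tau=1$, then \eqref{eq.mixed} has an exact solution for every $p$ bounded away from $0$ and $\infty$, Section~\ref{sec.exact}.
\item For every fixed $k$ and every continuous positive $p$, \eqref{eq.fixed} can be solved with an arbitrarily small uniform error in the log-density, Section~\ref{sec.fixed}. In both results $\psi$ inherits the symmetries of $p$. On tori and spheres the approximation is also achieved by smooth potentials and by neural networks, Section~\ref{sec.regular}.
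\item If $\tau\ge2$, then every $\M$ carries a smooth positive $p$ for which no diffeomorphic layer solves \eqref{eq.mixed}, Section~\ref{sec.plateau}. On tori and spheres aperiodicity is therefore necessary and sufficient for exact universality with a continuous Jacobian, Corollary~\ref{cor.dichotomy}.
\item On the circle, at each fixed depth $k\ge2$, there is a smooth target for which the KL-divergence can be made arbitrarily small while the Fisher divergence stays above a positive constant, Section~\ref{sec.circle}.
\end{enumerate}

\section{Related Work}

{\bf Potential flows} with one layer are universal in Euclidean space \cite{HCTC21}. On compact manifolds this was shown for discrete potentials in \cite[Theorem 2]{CAL21} and for implicit neural potentials in \cite[Theorem 4.1]{MCMB26}. The extension to stacks in \cite{CAL21} lets the extra layers approximate the identity. The group generated by diffeomorphic optimal maps is dense in the identity component of the diffeomorphism group \cite{AG26}, but there the factors are distinct and their number is not bounded. We know of no earlier universality result for tied stacks of a prescribed depth $k\ge2$ in dimension $n\ge2$.

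{\bf Autonomous flows and looped networks} also reuse one set of weights. De Nitti and Fern\'andez-Real \cite{DF24} transport densities on $\R^n$ by a time-independent vector field. They solve a functional equation along the orbits of the monotone map on the line and then glue along transport rays. The resulting field need not be continuous or a gradient. Autonomous transport to singular targets is studied in \cite{Lee26}, and obstructions to approximating maps by autonomous flows in \cite{LLZ26}. Repeating one ReLU block gives universal approximation of functions as the number of repetitions grows \cite{ZLZ23}. In our setting the depth law is prescribed and the block must be an optimal map.

{\bf Iterative roots} are classical in dimension one. Increasing homeomorphisms of an interval have many continuous roots \cite{KCG90}, whereas smooth roots are exceptional, by work of Kopell and Mather \cite{Kop70,EN21}. Section~\ref{sec.obstruction} borrows their idea of comparing the two ends of an orbit. In higher dimensions $p$ does not determine the map $f^k$, so the main task there is to control the orbits from the density alone.

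{\bf Weak ergodicity} of products of Leslie matrices is a basic result of demography, due to Coale and Lopez, see \cite{Coh79}. Lemma~\ref{lem.leslie} is a version of it, with the usual proof by Birkhoff's contraction theorem \cite{Bir57}.

\section{Universality of weight-tied stacks}

\subsection{Layers and their orbits}

Let $\Gamma_\psi$ be the closed set of pairs $(x,y)$ such that $y$ attains the minimum in \eqref{eq.layer}. A {\it layer} with potential $\psi$ is a Borel map $f$ whose graph lies in $\Gamma_\psi$. It agrees with the formula in \eqref{eq.layer} almost everywhere. We call $\psi$ {\it tight} if $\psi(y)=\max_x\psi^c(x)-\half d(x,y)^2$ for all $y$. Tight potentials are $D$-Lipschitz, and the potential of a surjective layer is tight. We call a density {\it admissible} if it is bounded away from $0$ and $\infty$.

We use the following standard facts, from \cite{McC01} and \cite[Theorems 5.10 and 5.20]{Vil09}.
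\begin{itemize}
\item[(OT)] For admissible $\rho$, there is a unique optimal plan from $\pi$ to $\rho\pi$ for the cost $\half d^2$. It equals $(\id,f_\rho)_\#\pi=(s_\rho,\id)_\#(\rho\pi)$, where $f_\rho$ and $s_\rho$ are inverse to each other almost everywhere. The map $f_\rho$ is the layer of a tight potential $\psi_\rho$, which is unique if we require $\int\psi_\rho\,d\pi=0$. Plans concentrated on some $\Gamma_\psi$ are optimal, and so are weak limits of optimal plans.
\end{itemize}
Write $f=f_\rho$ and $s=s_\rho$. Preimages of null sets under both maps are null, so their iterates are well defined almost everywhere. Since $f_\#(w\pi)=(w\circ s)\rho\,\pi$ for every density $w$, the density of $f^k_\#\pi$ is
\begin{align}
q_k=\rho\cdot(\rho\circ s)\cdots(\rho\circ s^{k-1}). \label{eq.product}
\end{align}

\begin{lem}\label{lem.orbit}
Let $\psi$ be continuous.
\begin{itemize}
\item[(i)] If $(x,y)\in\Gamma_\psi$, then $\psi(y)+\half d(x,y)^2\le\psi(x)$.
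\item[(ii)] If $(y_{j+1},y_j)\in\Gamma_\psi$ for $0\le j<N$, then $\sum_{j<N}d(y_j,y_{j+1})^2\le D^2$.
\item[(iii)] If $(x,y)\in\Gamma_\psi$ and $\psi$ is differentiable at $y$, then $x=\exp_y\nabla\psi(y)$.
\end{itemize}
\end{lem}
\begin{proof}
For (i), compare $y$ with the competitor $x$. For (ii), add the inequalities (i) for $j\le N-2$ to
\[
\psi(y_{N-1})+\half d(y_N,y_{N-1})^2\le\psi(y_0)+\half d(y_N,y_0)^2 .
\]
For (iii), write $x=\exp_yv$ with $|v|=d(x,y)$. The first variation formula gives $\half d(x,\exp_yw)^2\le\half d(x,y)^2-\langle v,w\rangle+o(|w|)$. As $y$ is a minimiser, $\nabla\psi(y)=v$.
\end{proof}

We use two degrees of regularity. A layer is {\it tame} if it is a homeomorphism and $f_\#\pi$ has a continuous positive density $\rho$. Every layer that is a $C^1$ diffeomorphism is tame. A potential is {\it regular} if it is $C^2$ and $s(y)=\exp_y\nabla\psi(y)$ is a $C^1$ diffeomorphism. By Lemma~\ref{lem.orbit}(iii), the minimiser in \eqref{eq.layer} is then unique, $f=s^{-1}$, and $\rho$ is the Jacobian of $s$. Diffeomorphisms are open in $C^1$, so regular potentials form an open subset of $C^2(\M)$ containing $0$. On this set $\psi\mapsto q_k\in C^0(\M)$ is continuous.

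\subsection{Self-consistent layers and symmetries}

If $s$ were known, \eqref{eq.product} would turn \eqref{eq.mixed} into a recurrence for $\rho$ along each orbit of $s$. We will solve this recurrence by a rule that reads the values of $p$ along the orbit. The next lemma then finds a density $\rho$ that is consistent with its own map $s_\rho$.

\begin{lem}\label{lem.fixedpoint}
Let $p$ be measurable with values in a compact interval $I\subset(0,\infty)$. Let $\Theta:I^{\N}\to(0,\infty)$ be continuous for the product topology. Then there are an admissible density $\rho$ and a constant $Z>0$ such that
\begin{align}
Z\rho=\Theta(p,\ p\circ s_\rho,\ p\circ s_\rho^2,\ \dots)\quad\text{almost everywhere.} \label{eq.consistent}
\end{align}
If $p$ is $G$-invariant, then $\rho$ and $\psi_\rho$ can be taken $G$-invariant.
\end{lem}
\begin{proof}
Put $\Lambda=\max\Theta/\min\Theta$, and let $\mathcal K\subset L^2(\pi)$ be the set of probability densities with values in $[\Lambda^{-1},\Lambda]$. This set is convex, and it is compact and metrisable in the weak topology. Let $\Phi(\rho)$ be the right side of \eqref{eq.consistent} divided by its integral. Then $\Phi$ maps $\mathcal K$ to itself. By the Schauder--Tychonoff theorem, it suffices to show that $\Phi$ is weakly continuous.

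Let $\rho_i\rightharpoonup\rho$ in $\mathcal K$. Define $S_ih=h\circ s_{\rho_i}$ and $Sh=h\circ s_\rho$. These operators have norm at most $\Lambda$ on $L^1(\pi)$, because $\int|S_ih|\,\rho_i\,d\pi=\|h\|_1$. By (OT), the optimal plans $\gamma_i$ for $\rho_i$ converge weakly to the optimal plan $\gamma$ for $\rho$. For continuous $h$ and $\tilde h$ we therefore have
\begin{align*}
\|S_ih-\tilde h\|_1\le\Lambda\int|h(x)-\tilde h(y)|\,d\gamma_i\ \longrightarrow\ \Lambda\int|h(x)-\tilde h(y)|\,d\gamma\le\Lambda^2\|Sh-\tilde h\|_1 .
\end{align*}
Letting $\tilde h\to Sh$ in $L^1$ shows that $S_ih\to Sh$ in $L^1$. The uniform bound on the norms extends this to every $h\in L^1$, and then to powers. Thus $S_i^jp\to S^jp$ in $L^1$ for every $j$. Each subsequence has a further subsequence along which this convergence holds almost everywhere for all $j$ at once. Dominated convergence now gives $\Phi(\rho_i)\to\Phi(\rho)$ in $L^2$.

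If $p$ is $G$-invariant, replace $\mathcal K$ by its closed convex subset of invariant densities. For $\rho$ in this subset, uniqueness in (OT) shows that $\psi_\rho$ is invariant and that $s_\rho$ commutes almost everywhere with each element of $G$. Hence $\Phi(\rho)$ is invariant.
\end{proof}

\subsection{Aperiodic depth: exact representation}\label{sec.exact}

Along an orbit $y_j=s^j(y)$, define $m_0=1$ and $m_{j+1}=\rho(y_j)m_j$. Then $q_k(y_j)=m_{j+k}/m_j$, so \eqref{eq.mixed} becomes linear:
\begin{align}
p_j\,m_j=\sum_{k=1}^Ka_k\,m_{j+k},\qquad p_j=p(y_j). \label{eq.renewal}
\end{align}

\begin{lem}\label{lem.leslie}
Let $a$ be aperiodic and let $I\subset(0,\infty)$ be a compact interval. For each $\mathbf p=(p_j)_{j\ge0}\in I^{\N}$, the recurrence \eqref{eq.renewal} has exactly one positive solution $(m_j)_{j\ge0}$ with $m_0=1$. Moreover, there are $C<\infty$ and $\kappa\in(0,1)$ such that $\Theta(\mathbf p)=m_1$ satisfies
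\begin{align}
|\ln\Theta(\mathbf p)-\ln\Theta(\mathbf p')|\le C\sum_{j\ge0}\kappa^j\,|\ln p_j-\ln p_j'| . \label{eq.memory}
\end{align}
\end{lem}
\begin{proof}
If $K=1$ then $\Theta(\mathbf p)=p_0$, so assume $K\ge2$. With $v_j=(m_j,\dots,m_{j+K-1})$, the recurrence reads $v_j=T(p_j)v_{j+1}$. The matrix $T(t)$ has first row $(a_1,\dots,a_K)/t$, ones just below the diagonal, and zeros elsewhere. Its graph does not depend on $t$. The graph is strongly connected since $a_K>0$, and it has a cycle of length $k$ whenever $a_k>0$. By aperiodicity, there is an $N$ such that all products of $N$ matrices $T(t)$, $t\in I$, have their entries in one compact subset of $(0,\infty)$.

Equip the positive rays with Hilbert's metric, $d_H(v,w)=\max_i\ln(v_i/w_i)-\min_i\ln(v_i/w_i)$. Each $T(t)$ is non-expanding. By Birkhoff's theorem \cite{Bir57}, a positive matrix whose image has diameter $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. So the nested closed cones $T(p_0)\cdots T(p_j)\R^K_{\ge0}$ shrink to one positive ray $V(\mathbf p)$, uniformly in $\mathbf p$. These rays satisfy $V(\mathbf p)=T(p_0)V(p_1,p_2,\dots)$, which gives a positive solution. Any positive solution has $v_j\in V(p_j,p_{j+1},\dots)$ for all $j$, which gives uniqueness.

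Finally, $d_H(T(t)v,T(t')v)=|\ln t-\ln t'|$. Replacing the single entry $p_j$ by $p_j'$ thus moves $V(\mathbf p)$ by at most $C\kappa^j|\ln p_j-\ln p_j'|$. Summing over $j$ gives \eqref{eq.memory}, since $\Theta$ is the ratio of two coordinates of $V$.
\end{proof}

\begin{thm}\label{thm.exact}
Let $a$ be aperiodic and let $p$ be an admissible density. Then there is an admissible density $\rho$ whose layer $f=f_\rho$ satisfies
\[
\sum_{k=1}^K a_k\,f^k_\#\pi=p\,\pi .
\]
If $p$ is $G$-invariant, the potential of $f$ can be taken $G$-invariant.
\end{thm}
\begin{proof}
The function $\Theta$ of Lemma~\ref{lem.leslie} is continuous by \eqref{eq.memory}. Let $\rho$ and $Z$ be given by Lemma~\ref{lem.fixedpoint}. For almost every $y$, \eqref{eq.consistent} holds at all the points $y_j=s_\rho^j(y)$. Let $(m_j)$ be the solution from Lemma~\ref{lem.leslie} for $p_j=p(y_j)$. Uniqueness, applied to the shifted sequences, gives
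\[
Z\rho(y_j)=\Theta(p_j,p_{j+1},\dots)=m_{j+1}/m_j .
\]
Hence $Z^kq_k(y)=m_k$, and \eqref{eq.renewal} at $j=0$ says that $\sum_ka_kZ^kq_k=p$. Integrating gives $\sum_ka_kZ^k=1$. The left side is strictly increasing in $Z>0$, so $Z=1$.
\end{proof}

For example, take $a_k=1-\epsilon$ and $a_{k+1}=\epsilon$. Applying the shared layer one extra time, with an arbitrarily small probability, makes a stack of depth $k$ exactly universal.

\subsection{Fixed depth: uniform approximation}\label{sec.fixed}

That example gives $q_k\le p/(1-\epsilon)$, but no matching lower bound. For a two-sided estimate we take logarithms in \eqref{eq.product}. With $Sh=h\circ s$, we need to invert $1+S+\dots+S^{k-1}$, whose symbol vanishes at the $k$-th roots of unity other than $1$. Lemma~\ref{lem.orbit}(ii) prevents a Lipschitz function from oscillating at these frequencies for long. A Ces\`aro approximation of the inverse therefore works for all layers at once.

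\begin{thm}\label{thm.fixed}
Let $p\propto e^{-u}$, where $u$ is $L$-Lipschitz. For all integers $k,N\ge1$ there is an admissible density $\rho$ whose layer satisfies
\begin{align}
\|\ln q_k-\ln p\|_{L^\infty}\le2LD\sqrt{\frac{k}{3N}},\qquad
\Big\|\ln\rho-\frac1k\ln p\Big\|_{L^\infty}\le2LD\sqrt{\frac N3}. \label{eq.rates}
\end{align}
Consequently, for every continuous positive density $p$, every $k$ and every $\epsilon>0$, some layer has $\|\ln q_k-\ln p\|_{L^\infty}<\epsilon$. If $p$ is $G$-invariant, the potentials can be taken $G$-invariant.
\end{thm}
\begin{proof}
For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients. Define
\[
M_m(z)=\frac1m\sum_{j=0}^{m-1}z^j,\qquad R_m(z)=\sum_{j=0}^{m-1}\Big(1-\frac{j+1}m\Big)z^j .
\]
Then $(1-z)R_m=1-M_m$, $|M_m|^2=1/m$, $|1-M_m|^2=1-1/m$ and $|R_m|^2\le m/3$. Put
\[
Q(z)=(1-M_k(z))\,R_N(z^k),\qquad E(z)=R_k(z)\,M_N(z^k),\qquad A(z)=\frac1k+(1-z)Q(z).
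\]
In $Q$ and $E$ the first factor has degree less than $k$ and the second is a polynomial in $z^k$. The norms therefore multiply, giving $|Q|^2\le N/3$ and $|E|^2\le k/(3N)$. Also
\begin{align}
(1+z+\dots+z^{k-1})A(z)=M_k(z)+(1-M_k(z))(1-M_N(z^k))=1-(1-z)E(z). \label{eq.inverse}
\end{align}

Apply Lemma~\ref{lem.fixedpoint} with $\Theta(\mathbf p)=\prod_jp_j^{A_j}$, where the $A_j$ are the coefficients of $A$. Writing $g=\ln p$ and $Sh=h\circ s_\rho$, we get $\ln\rho=A(S)g-\ln Z$. By \eqref{eq.product} and \eqref{eq.inverse},
\begin{align}
\ln q_k=g-(1-S)E(S)g-k\ln Z. \label{eq.error}
\end{align}
For any polynomial $P$ and almost every $y$, with $y_j=s_\rho^j(y)$, Cauchy--Schwarz and Lemma~\ref{lem.orbit}(ii) give
\begin{align}
\big|\big((1-S)P(S)g\big)(y)\big|=\Big|\sum_jP_j\,\big(g(y_j)-g(y_{j+1})\big)\Big|\le LD\,|P| . \label{eq.cs}
\end{align}
Both $q_k$ and $e^g$ have integral one, so \eqref{eq.error} and \eqref{eq.cs} force $k|\ln Z|\le LD|E|$. This proves the first bound in \eqref{eq.rates}. The second follows from $\|\ln\rho-g/k\|_{L^\infty}\le LD(|Q|+|E|/k)$.

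For continuous $p$, first replace $p$ by $e^{t\Delta}p$ with $t$ small. The heat flow preserves positivity, total mass and invariance, and $e^{t\Delta}p\to p$ uniformly.
\end{proof}

The constants in \eqref{eq.rates} involve neither the dimension nor the curvature. A uniform error $\epsilon$ bounds both KL-divergences by $\epsilon$. It also bounds the effective sample size $(\int p^2/q_k\,d\pi)^{-1}$ from below by $e^{-\epsilon}$.

\subsection{The case of \texorpdfstring{$\T^n$}{Tn} and \texorpdfstring{$S^n$}{Sn}}\label{sec.regular}

On a general manifold, optimal maps between smooth positive densities can be discontinuous \cite{Loe09}. So even for $k=1$ we cannot expect the layer of Theorem~\ref{thm.exact} to be tame. On the flat torus and the round sphere the following results are available.
\begin{itemize}
\item[(R1)] If $\rho$ is admissible, then $\psi_\rho$ and $\psi_\rho^c$ are $C^1$. If $\rho$ is also smooth, then they are smooth. See \cite{Cor99} for $\T^n$ and \cite{Loe11} for $S^n$.
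\item[(R2)] On $\T^n$, the function $\phi(y)=\half|y|^2+\psi_\rho(y)$ is a strictly convex Alexandrov solution of $\det\nabla^2\phi=\rho$ \cite{Cor99}. Such a solution is locally $W^{2,t}$ for every finite $t$ if $\rho$ is positive and continuous \cite{Caf90}. It is $C^2$ if, in addition, the modulus of continuity $\omega$ of $\rho$ satisfies $\int_0^1\omega(t)\,dt/t<\infty$ \cite{JW07}.
\end{itemize}

\begin{thm}\label{thm.regular}
Let $\M$ be $\T^n$ or $S^n$, and let $p$ be a continuous positive density.
\begin{itemize}
\item[(i)] For aperiodic $a$, equation \eqref{eq.mixed} is solved by a tame layer. If $\M=\T^n$ and $p$ is Lipschitz, its potential is regular.
\item[(ii)] For every $k\ge1$ and $\epsilon>0$, there is a smooth regular potential with $\max|\ln q_k-\ln p|<\epsilon$. It can be taken $G$-invariant if $p$ is. Alternatively, it can be taken to be a softplus network with one hidden layer, in the coordinates of a Euclidean embedding of $\M$.
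\end{itemize}
\end{thm}
\begin{proof}
By (R1), the maps $f_\rho=\exp(-\nabla\psi^c_\rho)$ and $s=s_\rho=\exp\nabla\psi_\rho$ are continuous, so they are inverse homeomorphisms. Every solution $\rho$ of \eqref{eq.consistent} therefore has a continuous representative. Hence the layers in Theorems~\ref{thm.exact} and~\ref{thm.fixed} are tame.

(i) Let $\M=\T^n$ and let $p$ be Lipschitz. Fix $\beta\in(\kappa,1)$, with $\kappa$ from \eqref{eq.memory}. By (R2) and Sobolev embedding, $s$ is $\beta$-H\"older with some constant $H\ge1$. Then $s^j$ is $\beta^j$-H\"older with constant $H^{1/(1-\beta)}$. By \eqref{eq.memory},
\[
\omega(t)\le C'\sum_j\kappa^jt^{\beta^j},\qquad\text{so}\qquad\int_0^1\omega(t)\frac{dt}t\le C'\sum_j(\kappa/\beta)^j<\infty .
\]
Now (R2) shows that $\psi_\rho$ is $C^2$. The homeomorphism $s$ is then $C^1$ with Jacobian $\rho>0$, so $\psi_\rho$ is regular.

(ii) Take $\rho$ from Theorem~\ref{thm.fixed} with error less than $\epsilon$, and put $\rho_i=e^{\Delta/i}\rho$. Then $\rho_i\to\rho$ uniformly. By (R1), $f_{\rho_i}$ and $s_{\rho_i}$ are smooth and inverse to each other, so $\psi_{\rho_i}$ is smooth and regular. It is invariant if $\rho$ is.

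The potentials $\psi_{\rho_i}$ are $D$-Lipschitz. Any uniform limit $\psi$ of a subsequence is tight, and $\Gamma_\psi$ carries the optimal plan for $\rho$. Hence $\psi_{\rho_i}\to\psi_\rho$ uniformly. If $y_i\to y$ and $s_{\rho_i}(y_i)\to x$ along a subsequence, then $(x,y)\in\Gamma_{\psi_\rho}$, so $x=s(y)$ by Lemma~\ref{lem.orbit}(iii). Thus $s_{\rho_i}\to s$ uniformly. By \eqref{eq.product}, the error of $\psi_{\rho_i}$ is less than $\epsilon$ for large $i$.

Being regular with error less than $\epsilon$ is an open condition in $C^2(\M)$. Networks with one hidden layer and a smooth non-polynomial activation are dense in $C^2$ on compact sets \cite[Theorem 4.1]{Pin99}. Apply this to a smooth extension of $\psi_{\rho_i}$ to the ambient space.
\end{proof}

Taking $\M=S^2$ and $k=3$ in (ii) proves universality for the tied stack used in \cite{RR21}, provided the network may be made large enough.

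\section{What a periodic depth cannot represent}\label{sec.obstruction}

When $\tau\ge2$, the recurrence \eqref{eq.renewal} does not couple different residue classes modulo $\tau$. Continuity of $\rho$ forces these classes to agree at both ends of an orbit. We now build a target for which they cannot.

\subsection{A target with one plateau}\label{sec.plateau}

Fix $o\in\M$ and use normal coordinates centred at $o$. For small $\alpha,r>0$, set
\[
B=\{|y|\le r\},\qquad B^-=\{|y|<(1-\alpha^2)r\}.
\]
We call $B\setminus B^-$ the {\it rim}. Let $\chi:\M\to[0,1]$ be smooth, equal to $1$ on $B^-$ and to $0$ outside $B$. Define
\begin{align}
p=\eta+(1-\eta)\frac{\chi}{\int\chi\,d\pi},\qquad\eta=\sum_ka_k2^{-k}\le\half . \label{eq.target}
\end{align}
Thus $p=\eta$ outside the interior of $B$, and $p=\max p>1$ on $B^-$.

\begin{thm}\label{thm.obstruction}
Let $a$ have period $\tau\ge2$. There is an $\alpha>0$ such that, for all small enough $r$ and every choice of $\chi$, no tame layer solves \eqref{eq.mixed} for the target \eqref{eq.target}.
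\end{thm}
\begin{proof}
We fix $\alpha\in(0,\half)$ in Step 4, depending only on $\M$, $o$ and $a$. Suppose that tame solutions exist along a sequence $r\to0$. We suppress the index of this sequence and pass to subsequences freely. Write $f$, $s=f^{-1}$, $\rho$ and $\psi$ for the solution, with $\min\psi=0$. Since $f$ is onto, $\psi$ is $D$-Lipschitz.

By continuity, $\sum_ka_kq_k=p$ holds everywhere. So \eqref{eq.renewal} holds for all $j\in\Z$ along every orbit $y_j=s^j(y)$. Lemma~\ref{lem.orbit}(ii) and uniform continuity of $\rho$ give
\begin{align}
\rho(y_{j+1})-\rho(y_j)\to0\qquad\text{as }j\to\pm\infty. \label{eq.slow}
\end{align}

{\it Step 1: if $p(y_j)=\eta$ for all $j\ge0$, then $\rho(y_j)=\half$ for all $j\ge0$.}
Fix $j\ge0$. The sequences $(m_{j+\tau l})_{l\ge0}$ and $(2^{-\tau l})_{l\ge0}$ are both positive solutions of \eqref{eq.renewal} for the aperiodic law $(a_{\tau l})_l$ and the constant data $\eta$. By Lemma~\ref{lem.leslie} they are proportional, so $\rho(y_j)\cdots\rho(y_{j+\tau-1})=2^{-\tau}$. Hence $(\rho(y_j))_{j\ge0}$ is $\tau$-periodic. By \eqref{eq.slow} it is constant, and so it equals $\half$.

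{\it Step 2: a bound on the density after one layer.}
By Lemma~\ref{lem.orbit}(i), $f$ maps each sublevel set of $\psi$ into itself. For $t>0$, equation \eqref{eq.mixed} then gives $\int_{\{\psi<t\}}p\,d\pi\ge\pi(\psi<t)>0$. Since $p<1$ outside $B$, the set $\{\psi<t\}$ meets $B$. So $\psi$ vanishes at some $o^*\in B$, and $f(o^*)=o^*$ by Lemma~\ref{lem.orbit}(i).

Let $U=\{\psi\le2Dr\}$. Then $B\subset U$, $f(U)\subset U$, and $d(x,f(x))\le2\sqrt{Dr}$ on $U$. Let $B^+$ be the closed ball of radius $r+2K\sqrt{Dr}$ around $o$. For $x\in U$ and $k\le K$, either $x\in B^+$ or $f^k(x)\in U\setminus B$. Averaging over $k\sim a$ gives $\pi(U)\le\pi(B^+)+\eta\,\pi(U)$. Hence $\pi(U)\to0$ as $r\to0$.

If $y\notin f(U)$, then $y_j\notin U$ for all $j\ge1$. Step 1 gives $\rho(y_j)=\half$ for these $j$, and so $p(y)=\sum_ka_kq_k(y)=2\eta\rho(y)$. Since $p\le\eta+1_B/\pi(B^-)$, every Borel set $Y$ satisfies
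\begin{align}
\pi(f^{-1}Y)\le\pi(U)+\half\pi(Y)+\frac{\pi(Y\cap B)}{2\eta\,\pi(B^-)} . \label{eq.mass}
\end{align}

{\it Step 3: a ball of fixed radius collapses to $o$.}
Choose $\delta>0$ less than half the injectivity radius, depending only on $\M$ and $o$, with the following property. For each $|x|\le\delta$ there is a regular potential $b$ with $b(o)=0$ and $\nabla b(o)=x$, whose layer $f_b$ satisfies $(f_b)_\#\pi\ge\frac34\pi$. For small $\delta$, the function $y\mapsto x\cdot y$ times a fixed cutoff will do. Note that $f_b(x)=o$.

Along a subsequence, $\psi$ converges uniformly to some $\psi_0$ with $\psi_0(o)=0$. We show that $\psi_0\ge b$ by the usual comparison argument for Monge--Amp\`ere equations. Adding the two inequalities that express minimality of $f(w)$ and of $f_b(w)$ gives
\[
(\psi-b)(f(w))\le(\psi-b)(f_b(w))\qquad\text{for all }w\in\M .
\]
For $t>0$, the set $Y=\{\psi<b-t\}$ therefore satisfies $f_b^{-1}Y\subset f^{-1}Y$. It misses $B$ for small $r$, because $\psi\ge0=b(o)$. Now \eqref{eq.mass} gives $\frac34\pi(Y)\le\pi(U)+\half\pi(Y)$, so $\pi(Y)\to0$. The open set $\{\psi_0<b-2t\}$ is eventually contained in $Y$, so it is empty. This proves $\psi_0\ge b$.

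The point $o$ is the only minimiser of $\half d(x,\cdot)^2+b$, and $\psi_0(o)=b(o)$. So $o$ is also the only minimiser of $\half d(x,\cdot)^2+\psi_0$. It follows that
\begin{align}
f(x)\to o\quad\text{as }r\to0,\qquad\text{for every }|x|\le\delta. \label{eq.collapse}
\end{align}

{\it Step 4: for small $r$, the set $f(B)$ misses the rim.}
Otherwise, along a subsequence, there are points $x'\in B$ with $y'=f(x')$ in the rim. We may assume that $y'/r\to\lambda e$, where $|e|=1$ and $\lambda\ge1-\alpha^2$. Write $\hat x=x/|x|$, and consider the truncated cone and the cap
\[
W=\{x:\delta/2\le|x|\le\delta,\ |\hat x-e|\le\alpha\},\qquad
\Omega=\{v:1-2\alpha^2\le|v|\le1,\ |v-e|\le3\alpha\}.
\]
We have $\pi(W)\ge c\,\alpha^{n-1}$ and $\pi(r\Omega)/\pi(B^-)\le C\alpha^{n+1}$, where $c,C>0$ depend only on $\M$ and $o$.

Let $x\in W$, and suppose that $y=f(x)$ lies in $B$. Since $(x,y)$ and $(x',y')$ belong to $\Gamma_\psi$,
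\[
d(x,y)^2-d(x,y')^2\le d(x',y)^2-d(x',y')^2\le4r^2 .
\]
In normal coordinates, $d(x,y)^2=|x|^2-2x\cdot y+O(|y|^2)$ uniformly for $|x|\le\delta$. For small $r$, the vector $v=y/r$ therefore satisfies
\[
\hat x\cdot v\ge\hat x\cdot y'/r-O(r)\ge(1-\alpha^2)(1-\alpha^2/2)-o(1)\ge1-2\alpha^2 .
\]
As $|v|\le1$, this gives $|v-\hat x|\le2\alpha$ and $v\in\Omega$.

Fix a small $t>0$ and put $Y=r\Omega\cup(\{|y|<t\}\setminus B)$. By \eqref{eq.collapse} and the last paragraph, each $x\in W$ eventually lies in $f^{-1}Y$. Fatou's lemma and \eqref{eq.mass} give
\[
c\,\alpha^{n-1}\le\half\pi(|y|<t)+\frac{C\alpha^{n+1}}{2\eta}.
\]
We choose $\alpha$ with $\alpha^2<2\eta c/C$. Letting $t\to0$ then gives a contradiction.

{\it Step 5: an orbit whose two ends disagree.}
Fix one small $r$ in the sequence. The set $f(B)$ is connected, misses the rim and contains $o^*\in B$. Hence $f(B)\subset B^-$. Take $y\in\partial B$. Its images under $f$ lie in $B^-$. Its images under $s$ lie outside $B$, since $y\notin B^-$. Thus
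\[
p(y_j)=\eta\quad(j\ge0),\qquad p(y_j)=\max p\quad(j\le-1).
\]
We claim that $m_{j+1}=\half m_j$ for all $j\in\tau\Z$. For $j\ge0$ this is Step 1. For $j\le-\tau$ we have $j+1\le-1$, because $\tau\ge2$, and so $p_j=p_{j+1}$. Downward induction in \eqref{eq.renewal} gives
\[
p_{j+1}m_{j+1}=\sum_ka_km_{j+k+1}=\half\sum_ka_km_{j+k}=\half p_jm_j ,
\]
which proves the claim. So $\rho(y_j)=\half$ for all $j\in\tau\Z$, and \eqref{eq.slow} gives $\rho(y_j)\to\half$ as $j\to-\infty$. But then $p(y_j)=\sum_ka_kq_k(y_j)\to\eta$, whereas $p(y_j)=\max p>1$.
\end{proof}

Together with Theorem~\ref{thm.regular}(i), this gives a complete criterion.

\begin{cor}\label{cor.dichotomy}
Let $\M$ be $\T^n$ or $S^n$, and let $a$ be a depth law. Every smooth positive density has the form $\sum_ka_kq_k$ for a tame layer if and only if $\gcd\{k:a_k>0\}=1$. On $\T^n$ the same equivalence holds for layers that are $C^1$ diffeomorphisms.
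\end{cor}

\subsection{The case of \texorpdfstring{$\T^1$}{T1}}\label{sec.circle}

On the circle $\T^1=\R/\Z$ the obstruction is stable under perturbation. As a result, the uniform norm in Theorem~\ref{thm.regular}(ii) cannot be replaced by any H\"older norm.

\begin{thm}\label{thm.score}
For each $k\ge2$ there is a smooth positive density $p$ on $\T^1$ such that, for every $\beta\in(0,1]$, each of the quantities
\[
\|\ln q_k-\ln p\|_{C^{0,\beta}},\qquad\|\ln q_k-\ln p\|_{W^{1,1}},\qquad\int|(\ln q_k)'-(\ln p)'|^2\,q_k\,d\pi
\]
has a positive infimum over all regular potentials. A quantity is taken to be infinite if $q_k$ lacks the regularity needed to define it.
\end{thm}
\begin{proof}
Take $p$ from Theorem~\ref{thm.obstruction} for the fixed depth $k$, with $\chi$ strictly decreasing in $|y|$ on the rim. Then $p=1$ at exactly two points. Suppose that regular potentials $\psi_i$ give log-densities $g_i$ at depth $k$ which converge to $\ln p$ in $C^{0,\beta}$ or in $W^{1,1}$. We will extract an exact solution.

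The lifts $s_i(y)=y+\psi_i'(y)$ are increasing. So $s_i(y)$ lies between $y$ and $F_i(y)$, where $F_i=s_i^k$, and the two maps have the same fixed points. We have $F_i'=e^{g_i}$, and $F_i$ fixes the critical points of $\psi_i$. Along a subsequence, therefore, $F_i\to F$ in $C^1$, with $F'=p$.

The function $F-\id$ takes both signs. Otherwise the positive or the negative part of $\psi_i'$ would tend to zero uniformly. Since $\int\psi_i'\,d\pi=0$, we would get $s_i\to\id$ in $L^1$, and then uniformly by monotonicity. This would give $F=\id$ and $p\equiv1$. Now $(F-\id)'=p-1$ has only two zeros. So $F-\id$ has exactly two zeros $y^+,y^-$ on the circle, with $F'(y^+)<1<F'(y^-)$. For large $i$ the same holds for $F_i$, with fixed points $y_i^\pm\to y^\pm$.

Let $J$ be a closed arc that avoids $y^-$. By $C^1$ convergence there are $C$ and $\theta<1$ such that, for suitable lifts, $|F_i^m(y)-y_i^+|\le C\theta^m$ for all $y\in J$, $m\ge0$ and large $i$. Put $\ell_i=\ln s_i'$. By \eqref{eq.product}, $\ell_i-\ell_i\circ F_i=g_i-g_i\circ s_i$ and $\ell_i(y_i^+)=g_i(y_i^+)/k$. Summing along the orbit gives
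\begin{align}
\ell_i(y)=\frac{g_i(y_i^+)}k+\sum_{m\ge0}\Big(g_i(F_i^my)-g_i(s_iF_i^my)\Big),\qquad y\in J. \label{eq.series}
\end{align}
The intervals between $F_i^my$ and $s_iF_i^my$ do not overlap, and the $m$-th lies within $C\theta^m$ of $y_i^+$. The tail $m\ge m_0$ of the series is thus bounded, in the two cases respectively, by
\[
\|g_i\|_{C^{0,\beta}}\sum_{m\ge m_0}(C\theta^m)^\beta\qquad\text{or}\qquad\int_{|t-y_i^+|\le C\theta^{m_0}}|g_i'(t)|\,dt .
\]
The relevant bound tends to zero as $m_0\to\infty$, uniformly in $i$. In the second case this holds because a convergent sequence in $L^1$ is uniformly integrable. Summing backward orbits gives a series of the same kind on arcs that avoid $y^+$.

It follows that the $\ell_i$ are uniformly bounded, so the $s_i$ are uniformly bi-Lipschitz. Each partial sum of these series is then equicontinuous in $i$, and hence so is $\ell_i$. By Arzel\`a--Ascoli, a subsequence of $\psi_i-\psi_i(0)$ converges in $C^2$ to a potential $\psi$ with $1+\psi''>0$. This potential is regular and has $q_k=p$, contradicting Theorem~\ref{thm.obstruction}.

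Finally, suppose that the third quantity tends to zero along a sequence, and put $w=\sqrt{q_k/p}$. Then $\int|w'|^2p\,d\pi\to0$ and $\int w^2p\,d\pi=1$. So $w\to1$ uniformly and in $W^{1,2}$. This gives $\ln q_k\to\ln p$ in $W^{1,1}$, which we have excluded.
\end{proof}

On the circle, continuity of the Jacobian is the only thing that fails. There each orbit is monotone and makes at most one turn. The coefficients of $Q$ are at most $1$ in absolute value, so the sum in \eqref{eq.cs} with $P=Q$ is at most $\int|u'|\,d\pi$. The layers of Theorem~\ref{thm.fixed} are thus bi-Lipschitz uniformly in $N$. A uniform limit as $N\to\infty$ is a bi-Lipschitz layer that solves \eqref{eq.fixed} exactly, for any Lipschitz $u$.

\section{Discussion}

Sharing one potential across a stack of IRCPMs preserves universality for the KL-divergence and the effective sample size, at every depth and with every group of isometries. Its cost appears in exact representation and in derivatives of the log-density. The source of this cost is the splitting of \eqref{eq.renewal} into residue classes, and randomising the depth between $k$ and $k+1$ restores exactness. The likelihood of the randomised model remains explicit. By \eqref{eq.product}, it is computed from a single orbit of $s=\exp\nabla\psi$.

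These are existence results. They do not address the convergence of training, and our potentials need not satisfy the derivative bounds that \cite{RR21} imposes for the inner minimisation. We leave two questions open in dimension $n\ge2$. The first is whether \eqref{eq.fixed} has an exact solution for every smooth positive target once the layer is not required to be tame. The second is whether the lower bounds of Theorem~\ref{thm.score} persist.

\end{document}
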